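# Condensation of the Meta Information State: Optimal Signalling Strategies of Generic Fast-Forgetting POMDPs Are Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control-coding capacity of a partially observable Markov decision process (POMDP) is characterized by a dynamic program whose state, the meta information state, is the decoder's distribution over the controller's belief. We ask what this distribution looks like under an optimal strategy, and how much randomness such a strategy uses. We consider finite POMDPs with a positive observation kernel in which, with probability $1-\theta$, the next state is redrawn from a positive distribution determined by the action. We assume that these distributions do not span the space of measures on the states, which is automatic if there are more states than actions, and that optimal strategies signal at a positive rate when $\theta=0$. For almost every cost, almost every residual transition kernel and all sufficiently small $\theta>0$, we prove that the meta information state of every optimal stationary strategy is purely atomic. The decoder can then confine the entire past of the actions to a finite list with high probability, and the entropy rate of the randomization equals the signalling rate. For monotone binary models that become memoryless as $\theta\to0$, we also show that all optimal stationary strategies converge to posterior matching.

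## I. Introduction

A controller of a POMDP acts on its belief $\Xi_t$, the conditional distribution of the state given past actions and observations [1]. If the controller is deterministic, anyone who sees the observations can recompute this belief. If it also encodes a message in its actions, a decoder knows only a distribution $\widehat\Xi_t$ over the possible beliefs.

Charalambous, Louka and Stavrou [2] use the pair $(\Xi_t,\widehat\Xi_t)$ to derive a meta dynamic program (DP) for the control-coding capacity, the largest directed information rate compatible with a control cost. The two-level statistic goes back to Tatikonda and Mitter [3]. These results identify the arguments of an optimal randomized strategy. They do not describe the measures $\widehat\Xi_t$ that it produces, or say how much it randomizes.

Memoryless channels suggest an answer. There, independent inputs are optimal, and noise destroys a fixed part of their entropy. With a hidden state one would then expect exponentially many plausible action histories, so that $\widehat\Xi_t$ becomes a diffuse measure. We show that the opposite holds for generic POMDPs that forget their state quickly. Optimality forces $\widehat\Xi_t$ onto atoms, and the randomization reaches the decoder at its full entropy rate. In this sense the optimal input distribution is already a code.

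Earlier structural results mostly concern channels whose state the encoder can compute [4], [5], and Gaussian models. Rips and Sabag [6] observe numerically that the optimal stationary policy injects no fresh noise in some linear quadratic Gaussian examples. For nearly memoryless channels whose state is the previous output, Zhang, Chen and Wang [7] show, under a surjectivity condition, that the optimal Markov input converges to the independent one. Posterior matching [8], [9] is known to be one optimal scheme for memoryless channels, and has a stochastic control interpretation [10]. We know of no earlier result that forces all optimal strategies of a generic class of noisy finite-alphabet channels to have zero equivocation rate.

Our method draws on two existing ideas. The first is to evaluate a dual capacity bound by an ordinary DP [11]. The second comes from ergodic optimization, where maximizing measures typically have zero entropy [12], and where this can be proved by combining a Bellman inequality with transversality [13]. Those theorems do not apply here, because the observations always have positive entropy, this entropy is part of the payoff, and only finitely many parameters can be perturbed.

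### A. Main Contributions

All results concern finite POMDPs with a positive observation kernel and the transition kernel (II.1), with $\theta$ small.

- We show that all optimal stationary strategies induce the same observation process, and that they use only actions attaining equality in a Bellman inequality on the belief space (see Theorem 3.3).
- We prove that $\widehat\Xi_t$ is purely atomic and that the equivocation rate is zero, for all small $\theta>0$. The hypotheses are a positive signalling rate at $\theta=0$ and two nondegeneracy conditions (see Theorem 3.8).
- We verify these two conditions for almost every model in two families. The first allows every positive observation kernel and covers all models with more states than actions. The second consists of nearly memoryless models with any cost, including none (see Lemmas 3.5 and 3.7).
- We show that, in monotone binary models, a vanishing hidden memory selects posterior matching among the optimal strategies of the limiting memoryless channel (see Theorem 3.9).

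Section II sets up the problem and defines condensation. Section III proves the results above, and Section IV lists what remains open.

## II. POMDPs, Stationary Strategies, and Condensation

This section introduces the model, relates the finite-horizon problem to stationary strategies, and defines the property to be proved.

### A. Notation

The state, action and observation sets $\mathbb X,\mathbb A,\mathbb Y$ are finite, each with at least two elements, and $d\triangleq|\mathbb X|-1$. Probability measures (PMs) on $\mathbb X$ are row vectors, functions on $\mathbb X$ are column vectors, and $\|\cdot\|$ is the $\ell_1$ norm. The row vectors with zero sum form a $d$-dimensional space $\mathbb U$. We write $\operatorname{osc}\psi\triangleq\max\psi-\min\psi$. Entropy, entropy rate and relative entropy are denoted by $H$, $h$ and $D$.

For a two-sided process, $Y^t$ is the whole past up to time $t$. In finite-horizon problems it starts at time $1$. An observation past is denoted by $\omega$, and $\omega y$ is that past with $y$ appended. For model parameters, "almost every" refers to Lebesgue measure.

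### B. Fast-Forgetting POMDPs

Given the history and $(X_t,A_t)=(x,a)$, the observation $Y_t$ and the next state $X_{t+1}$ are drawn independently from $Q(\cdot|x,a)$ and
$$S(x'|x,a)=(1-\theta)s_a(x')+\theta R_a(x,x'). \tag{II.1}$$
Here each $s_a$ is a PM and each $R_a$ is a stochastic matrix. All entries of $Q$ and of the $s_a$ are at least $c>0$. We absorb the Lagrange multiplier of the cost constraint into the running cost $\gamma(x,a)$, and write $\gamma_a\triangleq\gamma(\cdot,a)$. The case $\gamma=0$ is unconstrained feedback capacity.

The letter $K$ denotes constants that depend only on $c$, the alphabet sizes and a bound on $|\gamma|$. Throughout, $\theta\ge0$ lies below a threshold that depends only on the same quantities.

Put $p(y|\xi,a)\triangleq\sum_x\xi(x)Q(y|x,a)$ and $\phi_{a,y}(\xi)(x)\triangleq\xi(x)Q(y|x,a)/p(y|\xi,a)$. The belief satisfies $\Xi_{t+1}=T_{A_t,Y_t}\Xi_t$, where
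$$T_{a,y}\xi\triangleq(1-\theta)s_a+\theta\,\phi_{a,y}(\xi)R_a. \tag{II.2}$$
Consequently,
$$\|T_{a,y}\xi-s_a\|\le2\theta,\qquad \|T_{a,y}\xi-T_{a,y}\xi'\|\le\min\{2\theta,\,K\theta\|\xi-\xi'\|\}. \tag{II.3}$$

The meta DP of [2] solves the Lagrangian problem
$$V_n(\xi)\triangleq\max\Big\{I(A^n\to Y^n)-\mathbf E\sum_{t=1}^n\gamma(X_t,A_t)\Big\},\qquad X_1\sim\xi. \tag{II.4}$$
Here $I(A^n\to Y^n)=\sum_tI(A^t;Y_t|Y^{t-1})$, and the maximum is over randomized strategies $P_t(a_t|a^{t-1},y^{t-1})$. A sequence of strategies is *asymptotically optimal* if its payoffs are $V_n(\xi)-o(n)$.

A *code-function* $f$ is a deterministic rule $a_t=f_t(y^{t-1})$, $t\le n$. Randomized strategies are equivalent to random code-functions independent of $X_1$, and $I(A^n\to Y^n)=I(f;Y^n)$ under this equivalence [3]. If $f$ and $X_1$ have an arbitrary joint law, conditioning on $X_1$ gives
$$I(X_1,f;Y^n)-\mathbf E\sum_{t=1}^n\gamma(X_t,A_t)\le\log|\mathbb X|+\max_\xi V_n(\xi). \tag{II.5}$$

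### C. Stationary Characterization of the Optimal Payoff

By (II.3), an infinite past $(A^{t-1},Y^{t-1})$ determines a belief $\Xi_t$. It depends continuously on this past and on the parameters.

**Definition 2.1** (Stationary strategies). A stationary strategy is a shift-invariant law $P$ of $(A_t,Y_t)_{t\in\mathbb Z}$ such that $P(Y_0=y|A^0,Y^{-1})=p(y|\Xi_0,A_0)$. We put $\pi_t(a)\triangleq P(A_t=a|A^{t-1},Y^{t-1})$. The *meta information state* $\widehat\Xi_t$ is the conditional law of $\Xi_t$ given $Y^{t-1}$. The signalling rate and the payoff are
$$I(P)\triangleq h(Y)-\mathbf E\,H\big(p(\cdot|\Xi_0,A_0)\big),\qquad J(P)\triangleq I(P)-\mathbf E\,\Xi_0\gamma_{A_0}.$$
We call $P$ *optimal* if it maximizes $J$.

By the chain rule,
$$H(A_0|A^{-1},Y^{-1})-I(P)=h(A,Y)-h(Y)\ge0. \tag{II.6}$$
This difference is the *equivocation rate*, the part of the randomization that the decoder does not receive.

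**Theorem 2.2** (Stationary characterization). The following statements hold.

**(1)** There is a number $F$, continuous in the parameters, with $|V_n(\xi)-nF|\le K_0$ for all $n$ and $\xi$.

**(2)** $\max_PJ(P)=F$. If asymptotically optimal strategies are viewed from a uniformly random time in $\{1,\dots,n\}$, every weak limit point is an optimal stationary strategy.

**(3)** Suppose that the parameters converge, and that corresponding optimal strategies $P_j$ converge weakly to $P$. Then $P$ is optimal for the limiting model, and $h(Y)$ and $I$ converge to their values under $P$.

**(4)** An optimal strategy conditioned on an invariant event of positive probability is optimal.

*Proof.* **(1)** Define $\widetilde V_n$ by replacing $I(f;Y^n)$ with $I(f;Y^n|X_1)$ in (II.4). It is a maximum of linear functions of $\xi$, hence convex, and $0\le\widetilde V_n-V_n\le\log|\mathbb X|$. Revealing $A_1$ to the decoder adds at most $\log|\mathbb A|$ to the information, so
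$$\Big|V_n(\xi)-\max_a\sum_yp(y|\xi,a)\widetilde V_{n-1}(T_{a,y}\xi)\Big|\le K.$$
For any PM $\eta$, the point $s_a+c(s_a-\eta)$ is a PM. Hence every convex $\psi$ satisfies $|\psi((1-\theta)s_a+\theta\eta)-\psi(s_a)|\le(\theta/c)\operatorname{osc}\psi$. It follows that
$$\operatorname{osc}\widetilde V_n\le K+(2\theta/c)\operatorname{osc}\widetilde V_{n-1},$$
and so $\operatorname{osc}V_n\le K$.

By (II.5), applied conditionally on the first block of observations, $\max V_n+\log|\mathbb X|$ is subadditive. The sequence $\min V_n$ is superadditive, because after $n$ steps one may draw a fresh code-function that is optimal for the prior $\mathbf P(X_{n+1}\in\cdot\,|Y^n)$. Fekete's lemma gives a common limit $F$ with $\min V_n\le nF\le\max V_n+\log|\mathbb X|$. This proves the bound. Thus $F$ is a locally uniform limit of the continuous functions $V_n/n$.

**(2)** Let $P$ be stationary. Given $(A^{-1},Y^{-1})$, generate the next $n$ steps by a code-function $f$ and an independent state $X_0\sim\Xi_0$. Then
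$$nI(P)=I(A^{-1},f;Y_0^{n-1}|Y^{-1})\le I(X_0,f;Y_0^{n-1}|Y^{-1}).$$
By (II.5) and part (1), $J(P)\le F$.

Now let $P$ be a limit point as in the statement. It is shift invariant, and it is a stationary strategy because the filter forgets its initial condition. We have $I(A^n\to Y^n)=H(Y^n)-\sum_t\mathbf E\,H(p(\cdot|\Xi_t,A_t))$. Along the subsequence, the time averages of the last sum and of the cost converge to their values under $P$. By concavity of conditional entropy, $\limsup H(Y^n)/n\le H_P(Y_0|Y_{-k}^{-1})$ for every $k$. Hence $J(P)\ge F$.

**(3)** The identity in Definition 2.1 passes to the limit. The entropy rate is upper semicontinuous and the other terms of $J$ are continuous. By (1) and (2), $J(P)=F=\lim J(P_j)$. Each term of $J$ therefore converges.

**(4)** An invariant event agrees almost surely with an event determined by $(A^{-1},Y^{-1})$. Conditioning on it, or on its complement, thus gives a stationary strategy. Since $J$ is affine and at most $F$, the conditioned strategy is optimal. ∎

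**Definition 2.3** (Condensation). The POMDP *condenses* if every optimal stationary strategy satisfies (a)–(c), and every asymptotically optimal sequence satisfies (d).

- (a) Almost surely, $\widehat\Xi_0$ is purely atomic and has infinitely many atoms.
- (b) For every $\varepsilon>0$ there is $N<\infty$ such that a list of $N$ sequences, determined by $Y^{-1}$, contains the whole past $A^{-1}$ with probability at least $1-\varepsilon$.
- (c) $H(A_0|A^{-1},Y^{-1})=I(P)>0$.
- (d) $H(A^n|Y^n)=o(n)$. Equivalently, $\sum_tH(A_t|A^{t-1},Y^{t-1})=I(A^n\to Y^n)+o(n)$.

## III. Condensation of the Meta Information State

We call the model with $\theta=0$ the *reference POMDP* and mark its objects with $^\circ$. It does not depend on $R$, and its belief is $s_{A_{t-1}}$.

**Assumption 3.1** (Signalling is worthwhile). Every optimal stationary strategy of the reference POMDP has $I(P)>0$.

This holds whenever $\operatorname{osc}\gamma$ is smaller than the unconstrained feedback capacity of the reference POMDP. It is used only in Step #4.

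The idea of the proof is that a strategy can randomize only where two actions are tied. If $\widehat\Xi_0$ were diffuse, two different beliefs would meet the same ties for a long time. Each tie imposes a linear equation on their difference, and $d$ generic equations force the difference to vanish. The coefficients of these equations depend on the unknown optimal observation law, so we must first control that law.

**Step #1:** We derive necessary conditions for optimality.

Let $\mathcal C_m$ be the set of PMs on $\mathbb Y^m$ whose one-step conditional probabilities are all at least $c$. Every observation law belongs to it. Let $P_f^\xi$ and $c_f^\xi$ be the observation law and the expected cost of the code-function $f$ started from $\xi$. For $\rho\in\mathcal C_m$, define
$$B_m(\xi,\rho)\triangleq\max_f\big\{D(P_f^\xi\|\rho)-c_f^\xi\big\}.$$
Since $I(f;Y^m)\le\mathbf E\,D(P_f^\xi\|\rho)$, we have
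$$B_m(\xi,\rho)\ge V_m(\xi)\ge mF-K_0. \tag{III.1}$$
Let $\rho_1$ be the first marginal of $\rho$, and $\rho^y$ the law of the remaining symbols given that the first is $y$. The chain rule gives
$$B_m(\xi,\rho)=\max_a\Big\{D\big(p(\cdot|\xi,a)\|\rho_1\big)-\xi\gamma_a+\sum_yp(y|\xi,a)B_{m-1}(T_{a,y}\xi,\rho^y)\Big\}. \tag{III.2}$$
Suppose that the functions $B_{m-1}(\cdot,\rho^y)$ are $L$-Lipschitz and within $U$ of a common constant. Then (II.3) and (III.2) give
$$\operatorname{Lip}B_m(\cdot,\rho)\le K+U+K\theta L. \tag{III.3}$$

**Lemma 3.2** (Uniform dual bound). There is a constant $K_1$ with the following property. Let $\rho$ be the observation law of a maximizer of (II.4). For all $t+m\le n$ and all $y^t$, the conditional law of the next $m$ observations given $y^t$ lies in the closed set
$$\mathcal D_m\triangleq\big\{\rho'\in\mathcal C_m:\max_\xi B_m(\xi,\rho')\le mF+K_1\big\}.$$

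*Proof.* Put $b(\xi,y^t)\triangleq B_{n-t}(\xi,\rho(\cdot|y^t))-(n-t)F+K_0$, which is nonnegative by (III.1). Let $U$ be the maximum of $b$, and $L$ its largest Lipschitz constant in $\xi$, over all $t\le n$ and $y^t$. Both are finite, and $L\le K+U+K\theta L$ by (III.3).

By the Kuhn–Tucker conditions for the finite channel $f\mapsto Y^n$ with a linear cost, every code-function used by the maximizer attains the maximum defining $B_n$. Every $y^t$ has positive probability under every code-function. By (III.2), the continuation after $y^t$ must therefore attain $B_{n-t}(\Xi_{t+1},\rho(\cdot|y^t))$. Averaging over $f$ given $y^t$, and using (II.5), we get
$$\mathbf E\big\{B_{n-t}(\Xi_{t+1},\rho(\cdot|y^t))\,\big|\,y^t\big\}=I(f;Y_{t+1}^n|y^t)-\mathbf E\Big\{\sum_{i>t}\gamma(X_i,A_i)\,\Big|\,y^t\Big\}\le(n-t)F+K.$$
So for each $y^t$ there is a belief $\xi'$ with $b(\xi',y^t)\le K$.

Let $t<n$, let $\xi$ be any belief, and let $a$ attain the maximum in (III.2) at $\xi$. Using (II.3), $b\ge0$ and $p\ge c$,
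$$\begin{aligned}b(\xi,y^t)&\le K+2\theta L+c^{-1}\sum_yp(y|\xi',a)\,b(T_{a,y}\xi',y^ty)\\&\le K+2\theta L+c^{-1}\big(b(\xi',y^t)+K\big).\end{aligned}$$
Thus $U\le K+2\theta L$. For small $\theta$, the two inequalities bound $U$ and $L$ independently of $n$.

Finally, let $\rho'$ be the conditional law in the statement. Follow a maximizer for $B_m(\xi,\rho')$ and then continue optimally. By (III.1),
$$B_{n-t}(\xi,\rho(\cdot|y^t))\ge B_m(\xi,\rho')+(n-t-m)F-K_0.$$
Hence $B_m(\xi,\rho')\le mF+U$. ∎

For a stationary observation law $\nu$, let $q(\cdot|\omega)$ be the limit of the laws of $Y_0$ given the last $k$ symbols of $\omega$. On the null set where there is no limit, take it uniform. Let $\nu_m(\cdot|\omega)\in\mathcal C_m$ be the law of the next $m$ symbols generated by $q$.

**Theorem 3.3** (Necessary conditions of optimality). The following statements hold.

**(1)** All optimal stationary strategies have the same observation law $\nu$.

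**(2)** For this law, define
$$v(\xi,\omega)\triangleq\liminf_{m\to\infty}\big\{B_m(\xi,\nu_m(\cdot|\omega))-mF\big\},$$
$$G_a(\xi,\omega)\triangleq D\big(p(\cdot|\xi,a)\|q(\cdot|\omega)\big)-\xi\gamma_a+\sum_yp(y|\xi,a)\,v(T_{a,y}\xi,\omega y).$$
For $\nu$-almost every $\omega$ and all its finite extensions, $|v|\le K$, $v$ is $K$-Lipschitz in $\xi$, and
$$G_a(\xi,\omega)\le F+v(\xi,\omega)\qquad\text{for all }\xi,a. \tag{III.4}$$

**(3)** Call $a$ *active* at $(\xi,\omega)$ if (III.4) is an equality. Under an optimal strategy, almost surely every $a$ with $\pi_0(a)>0$ is active at $(\Xi_0,Y^{-1})$.

*Proof.* Let $P$ be optimal with observation law $\nu$, and let $\rho\in\mathcal D_n$. The expectation of
$$\sum_{t=0}^{n-1}\Big\{\log\frac{p(Y_t|\Xi_t,A_t)}{\rho(Y_t|Y_0^{t-1})}-\Xi_t\gamma_{A_t}\Big\}$$
equals $nF+\mathbf E\,D(\nu_n(\cdot|Y^{-1})\|\rho)$. By (III.2) it is at most $\mathbf E\,B_n(\Xi_0,\rho)$. Therefore
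$$\mathbf E\,D\big(\nu_n(\cdot|Y^{-1})\|\rho\big)\le K_1. \tag{III.5}$$
Take $n=lm$ and $\rho$ from Lemma 3.2, and split (III.5) into $l$ blocks by the chain rule. Some block contributes at most $K_1/l$. By Pinsker's inequality and stationarity, the mean squared distance from $\nu_m(\cdot|Y^{-1})$ to $\mathcal D_m$ is at most $2K_1/l$. Letting $l\to\infty$ gives
$$\nu_m(\cdot|\omega)\in\mathcal D_m\quad\text{for all }m\text{ and }\nu\text{-almost every }\omega. \tag{III.6}$$

**(1)** Let $\nu'$ be another optimal observation law. Apply (III.5) to $\nu'$ with $\rho=\nu_n(\cdot|\omega)$, and average over $\omega$. By joint convexity, the $n$-block marginals satisfy $D(\nu'_n\|\nu_n)\le K_1$ for every $n$. Hence $\nu'\ll\nu$, so all optimal observation laws are mutually absolutely continuous. By Theorem 2.2(4) they must be ergodic, and therefore they are equal.

**(2)** Since $q\ge c$, (III.6) also holds for all finite extensions of almost every $\omega$. For these pasts, (III.1) and (III.6) give $|B_m-mF|\le K$, and (III.3) then bounds the Lipschitz constants uniformly in $m$. Both bounds pass to $v$. Taking lower limits in (III.2) gives (III.4).

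**(3)** By stationarity, the nonnegative variable $F+v(\Xi_0,Y^{-1})-G_{A_0}(\Xi_0,Y^{-1})$ has mean $F-J(P)=0$. ∎

**Step #2:** We compute the slope of $G_a$ in the belief and find its limit as $\theta\to0$. Define
$$Z(a,y|\xi,\omega)\triangleq\log\frac{p(y|\xi,a)}{q(y|\omega)}+v(T_{a,y}\xi,\omega y)-v(\xi,\omega),$$
$$g_a(\xi,\omega)(x)\triangleq\sum_yQ(y|x,a)Z(a,y|\xi,\omega)-\gamma(x,a). \tag{III.7}$$
An action $a$ is active exactly when $\xi g_a(\xi,\omega)=F$. For beliefs $\xi$ and $\xi+u$ with $\|u\|\le2\theta$, we have
$$\big|G_a(\xi+u,\omega)-G_a(\xi,\omega)-u\,g_a(\xi,\omega)\big|\le K\theta\|u\|. \tag{III.8}$$
Indeed, the relative entropy in $G_a$ has second derivatives bounded by $K$. The values $v(T_{a,y}\xi,\omega y)$ change by at most $K\theta\|u\|$, by (II.3). Terms that are constant in $x$ vanish against $u\in\mathbb U$.

In the reference POMDP, write $g_a^\circ(a',\omega)$ for $g_a(s_{a'},\omega)$. Let $q^k(y|\omega)$ and $v^k(a',\omega)$ be the conditional expectations of $q^\circ(y|\omega)$ and $v^\circ(s_{a'},\omega)$, under $\nu^\circ$, given the last $k$ symbols of $\omega$. Substituting them for $q^\circ$ and $v^\circ$ defines $Z^k$ and $g_a^k(a',\omega)$. These are uniformly bounded and depend on finitely many symbols. By martingale convergence, $g_a^k\to g_a^\circ$ almost surely under $\nu^\circ$.

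Now fix the $s_a$ and let $(Q_j,R_j,\gamma_j,\theta_j)\to(Q,R,\gamma,0)$. Let $P_j$ be optimal for the $j$th model, with $P_j\to P^\circ$, and mark the objects of that model with $^{(j)}$. Call a family of random variables indexed by $(j,k)$ *negligible* if $\lim_k\limsup_j\mathbf E_j|\cdot|=0$.

**Lemma 3.4** (Convergence of the slopes). Put $w_t\triangleq v^{(j)}(\Xi_t,Y^{t-1})-v^k(A_{t-1},Y^{t-1})$. The following are negligible:
$$\|q^{(j)}(\cdot|Y^{-1})-q^k(\cdot|Y^{-1})\|,\qquad w_1-w_0,\qquad \sum_a\pi_0(a)\,\big\|g_a^{(j)}(\Xi_0,Y^{-1})-g_a^k(A_{-1},Y^{-1})\big\|.$$

*Proof.* By Theorem 2.2(3), $P^\circ$ is optimal, and as $j\to\infty$,
$$\mathbf E_jD(q^{(j)}\|q^k)=\mathbf E_j\{-\log q^k(Y_0|Y^{-1})\}-h_j(Y)\longrightarrow H^\circ(Y_0|Y_{-k}^{-1})-h^\circ(Y).$$
The limit tends to zero with $k$. Pinsker's inequality gives the first claim.

Let $\zeta\triangleq Z^{(j)}-Z^k$, evaluated at $(A_0,Y_0)$ and the realized past. By the first claim and (II.3), $\zeta-(w_1-w_0)$ is negligible.

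By Theorem 3.3(3), $\Xi_0g^{(j)}_{A_0}=F^{(j)}$ under $P_j$, and $s_{A_{-1}}g^\circ_{A_0}=F^\circ$ under $P^\circ$. The variable $e^k\triangleq s_{A_{-1}}g^k_{A_0}-F^\circ$ depends on finitely many symbols. Hence $\mathbf E_j|e^k|\to\mathbf E^\circ|e^k|$, which tends to zero with $k$. By (III.7),
$$\mathbf E_j\{\zeta|A^0,Y^{-1}\}=F^{(j)}-F^\circ-e^k+o(1),$$
where $o(1)$ tends to zero uniformly as $j\to\infty$. So $\mathbf E_j\{w_1-w_0|A^0,Y^{-1}\}$ is negligible. The process $w_t$ is bounded and stationary, and therefore
$$\mathbf E_j(w_1-w_0)^2=-2\,\mathbf E_j\big[w_0\,\mathbf E_j\{w_1-w_0|A^0,Y^{-1}\}\big].$$
This proves the second claim, and shows that $\zeta$ is negligible. The third claim follows because, given the past, the pair $(a,y)$ has probability at least $c\,\pi_0(a)$. ∎

**Step #3:** We show that successive ties generically impose independent equations.

We say that the *twist condition* holds if, for $\nu^\circ$-almost every $\omega$, all $a'$ and all $a\ne b$, the vector $(g_a^\circ-g_b^\circ)(a',\omega)$ is not constant in $x$. Such a vector is a nonzero linear functional on $\mathbb U$.

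**Lemma 3.5** (Genericity of twist). The twist condition holds in each of the following cases.

**(i)** The $s_a$ do not span $\mathbb R^{\mathbb X}$: for every $Q$ and almost every $\gamma$.

**(ii)** All $s_a$ equal one PM $s$: for every $\gamma$ and almost every $Q$.

*Proof.* **(i)** Choose $z\ne0$ with $s_az=0$ for all $a$. It is not constant. Replace each $\gamma_a$ by $\gamma_a+\tau_az$, where $\tau\in\mathbb R^{\mathbb A}$. In the reference POMDP this changes neither $J$ nor $B_m(s_{a'},\cdot)$, so it changes neither $\nu^\circ$ nor $Z(\cdot|s_{a'},\omega)$. It subtracts $(\tau_a-\tau_b)z$ from $g_a^\circ-g_b^\circ$. For fixed $\omega$, the values of $\tau$ that violate the condition therefore lie in finitely many hyperplanes. Fubini's theorem gives the claim.

The sets involved are Borel. Indeed, $\nu^\circ$ is continuous in $\gamma$ by Theorems 2.2(3) and 3.3(1), and $q^\circ$ and $v^\circ$ are obtained from its marginals by countable limits.

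**(ii)** The reference POMDP is the memoryless channel $W(y|a)\triangleq p(y|s,a)$ with cost $s\gamma_a$. Independent inputs are optimal, so $\nu^\circ$ is i.i.d. with the optimal one-letter output law $q^*$. The Kuhn–Tucker conditions give $B_m(s,(q^*)^m)=mF^\circ$. Hence $v^\circ(s,\cdot)=0$, and
$$g_a^\circ(x)=\sum_yQ(y|x,a)\log\frac{W(y|a)}{q^*(y)}-\gamma(x,a). \tag{III.9}$$
Fix $W$ with distinct rows, and let $a\ne b$. One of these two rows, say $W(\cdot|a)$, differs from $q^*$. Add $z(x)\eta(y)$ to $Q(y|x,a)$, where $z\neq0$, $sz=0$ and $\sum_y\eta(y)=0$. This preserves $W$ and $g_b^\circ$, and for suitable $\eta$ it adds a nonzero multiple of $z$ to $g_a^\circ$. Among the kernels $Q$ with this $W$, the exceptions thus lie in finitely many proper affine subspaces. Fubini's theorem completes the proof. ∎

**Lemma 3.6** (Independence of delayed equations). Let $\Phi_0,\Phi_1,\dots$ be invertible $d\times d$ matrices, let $z_1,\dots,z_d\in\mathbb R^d$ be nonzero, and let $0\le t_1<\dots<t_d$ be integers. For a $d\times d$ matrix $M$, put $\Psi_t\triangleq\Phi_0M\Phi_1M\cdots\Phi_{t-1}M$, with $\Psi_0$ the identity. Then $\det[\Psi_{t_1}z_1,\dots,\Psi_{t_d}z_d]$ is a nonzero polynomial in $M$.

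*Proof.* Factoring out $\Psi_{t_1}$, we may assume $t_1=0$. We prove the following by induction on $k\le d$, for all such data with $k$ vectors. For almost every $\Gamma\in\mathbb R^{d\times(k-1)}$ and $\Lambda\in\mathbb R^{(k-1)\times d}$, and $M=\Gamma\Lambda$, the vectors $\Psi_{t_i}z_i$ are linearly independent. They then form a basis of $\operatorname{span}(z_1)+\operatorname{range}(\Phi_0\Gamma)$, since they always lie in this space. The case $k=1$ is trivial, and the case $k=d$ proves the lemma.

Take $k+1\le d$ vectors, $\Gamma\in\mathbb R^{d\times k}$ and $\Lambda\in\mathbb R^{k\times d}$. For $i\ge2$, write $\Psi_{t_i}z_i=\Psi_{t_2}z_i'$, where $z_2'=z_2$ and $z_i'=\Phi_{t_2}M\cdots\Phi_{t_i-1}Mz_i$. We have
$$\Psi_{t_2}=\Phi_0\Gamma\,(\Lambda\Phi_1\Gamma)\cdots(\Lambda\Phi_{t_2-1}\Gamma)\,\Lambda.$$
For almost every $(\Gamma,\Lambda)$, the matrix $[z_1,\Phi_0\Gamma]$ has rank $k+1$ and each $\Lambda\Phi_l\Gamma$ is invertible. It remains to show that the polynomial $\det(\Lambda[z_2',\dots,z_{k+1}'])$ is not identically zero.

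Set the last column of $\Gamma$ to zero. By the induction hypothesis, for almost every choice of the remaining entries, the $z_i'$ form a basis of $\operatorname{span}(z_2)+\operatorname{range}(\Phi_{t_2}\Gamma)$. This $k$-dimensional space does not depend on $\Lambda$, and almost every $\Lambda$ is injective on it. ∎

Let $\Phi_{a',a,y}$ be the derivative of $\phi_{a,y}$ at $s_{a'}$, acting on $\mathbb U$ from the right. It is invertible, because $\phi_{a,y}$ is a diffeomorphism of the open simplex.

For $\ell\ge d$, a *pattern* consists of actions $a_{-1},\dots,a_{\ell-1}$, times $0\le t_1<\dots<t_d<\ell$, and pairs of actions $b_i\ne b_i'$ for $i\le d$. Given a pattern and an observation sequence, define the products, ordered from left to right,
$$\Psi_t\triangleq\prod_{l=0}^{t-1}\Phi_{a_{l-1},a_l,Y_l}R_{a_l}.$$
Then put
$$\Delta_\ell\triangleq\min_{\text{patterns}}\ \min_{u\in\mathbb U,\,\|u\|=1}\ \max_{i\le d}\ \big|u\,\Psi_{t_i}(g^\circ_{b_i}-g^\circ_{b_i'})(a_{t_i-1},Y^{t_i-1})\big|. \tag{III.10}$$
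This is a function of the observations alone. We call $R$ *regular* if it satisfies two conditions.

- (R1) Each $R_a$ is invertible, and $\phi_{a,y}(s_{a'})R_a\ne\phi_{b,y}(s_{b'})R_b$ for all $a\ne b$ and all $a',b',y$.
- (R2) For every $\ell\ge d$, $\Delta_\ell>0$ almost surely under $\nu^\circ$.

**Lemma 3.7** (Genericity of regular kernels). Under the twist condition, almost every $R$ is regular. If also $|\mathbb X|=2$, then (R1) implies (R2).

*Proof.* Condition (R1) fails only on a proper algebraic subset. For (R2), fix a pattern and an observation sequence along which the twist condition holds at all times. The determinant of the $d$ functionals in (III.10) is a polynomial in the restrictions of the $R_a$ to $\mathbb U$. By Lemma 3.6 it is nonzero even when these restrictions are all equal. Every linear map of $\mathbb U$ is the restriction of a matrix with unit row sums, so the determinant is nonzero for almost every $R$.

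There are countably many patterns, and neither $\nu^\circ$ nor $g^\circ$ depends on $R$. Fubini's theorem gives (R2) for almost every $R$. If $d=1$ and (R1) holds, each functional is a product of nonzero scalars. ∎

**Step #4:** We now combine the three steps.

**Theorem 3.8** (Condensation). Fix $(Q,s,\gamma)$ satisfying Assumption 3.1 and the twist condition, and let $R$ be regular. Then there is $\theta_0>0$ such that the POMDP condenses for all $0<\theta<\theta_0$. It still condenses if $(Q,R,\gamma)$ is perturbed by less than $\theta_0$.

In particular, under Assumption 3.1, the conclusion holds for almost every $R$ in both cases of Lemma 3.5. If $|\mathbb X|>|\mathbb A|$, case (i) applies to every choice of the $s_a$.

*Proof.* **(1) The belief records the actions.** Every belief generated by an infinite past is within $2\theta$ of some $s_{a'}$. For small $\theta>0$, nearby parameters and $a\ne b$, the maps $T_{a,y}$ and $T_{b,y}$ send these beliefs to disjoint sets. This follows from (II.3) if $s_a\ne s_b$, and from (R1) if $s_a=s_b$. Each $T_{a,y}$ is also injective, by (R1). Hence $(\Xi_0,Y_{-1})$ determines $(A_{-1},\Xi_{-1})$, and by induction $(\Xi_0,Y^{-1})$ determines $A^{-1}$.

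The atoms of $\widehat\Xi_0$ therefore correspond to those of the conditional law $\mu_\omega$ of $A^{-1}$ given $Y^{-1}=\omega$. Bayes' rule reads
$$\mu_{\omega y}(da^{-1},a)=\mu_\omega(da^{-1})\,\pi_0(a)\,\frac{p(y|\Xi_0,a)}{q(y|\omega)}. \tag{III.11}$$
So the event that the realized past is not an atom is invariant, up to a null set. If it has positive probability under an optimal strategy, we condition on it. By Theorem 2.2(4), this gives an optimal strategy whose $\mu_\omega$ is almost surely nonatomic.

Suppose that pure atomicity fails for every $\theta_0$. Then there are models $(Q_j,R_j,\gamma_j,\theta_j)\to(Q,R,\gamma,0)$ with $\theta_j>0$, and optimal strategies $P_j$ with almost surely nonatomic $\mu_\omega$. Passing to a subsequence, we may assume $P_j\to P^\circ$. Parts (2)–(4) derive a contradiction.

**(2) Ties are frequent.** Call $t$ a *tie* if two actions have $\pi_t$-probability at least $\delta$. By (II.6), Theorem 2.2(3) and Assumption 3.1,
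$$\mathbf E_jH(\pi_0)\ge I(P_j)\to I(P^\circ)>0.$$
When $0$ is not a tie, $H(\pi_0)$ is bounded by a quantity that vanishes with $\delta$. We may therefore fix $\delta>0$ such that $P_j(0\text{ is a tie})\ge2\delta$ for all large $j$.

Fix an integer $\ell\ge d/\delta$, and let $\mathcal E$ be the event that $\{0,\dots,\ell-1\}$ contains at least $d$ ties. The expected number of ties in this window is at least $2\delta\ell$ and at most $d+\ell P_j(\mathcal E)$. Hence $P_j(\mathcal E)\ge\delta$.

**(3) A second belief meets the same ties.** Fix $j$ and $\omega$. Put two action pasts in the same class if they have the same last action and if, after any common continuation of fewer than $\ell$ action-observation pairs, they have the same active actions. There are finitely many classes, so only finitely many pasts are alone in their class. As $\mu_\omega$ is nonatomic, the realized past almost surely shares its class with another past. By part (1), that past has a belief $\Xi_0'\ne\Xi_0$.

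Update $\Xi_t'$ with the realized actions and observations, and put $u_t\triangleq\Xi_t'-\Xi_t$. Both beliefs are within $2\theta_j$ of $s_{A_{t-1}}$, and $\|u_t\|\le2\theta_j$. Linearizing (II.2) gives
$$\frac{u_t}{\theta_j^{\,t}\|u_0\|}=\frac{u_0}{\|u_0\|}\Psi_t+o(1),\qquad 0\le t<\ell. \tag{III.12}$$
Here $\Psi_t$ is formed from the realized actions and the limiting parameters, and $o(1)$ tends to zero uniformly as $j\to\infty$.

Suppose that $t$ is a tie between $b$ and $b'$. By Theorem 3.3(3), both actions are active at $(\Xi_t,Y^{t-1})$. They are then also active at $(\Xi_t',Y^{t-1})$, so $G_b-G_{b'}$ vanishes at both points. By (III.8),
$$\big|u_t\,(g_b^{(j)}-g_{b'}^{(j)})(\Xi_t,Y^{t-1})\big|\le K\theta_j\|u_t\|. \tag{III.13}$$

**(4) Contradiction.** Define $\Delta_\ell^k$ by (III.10) with $g^k$ in place of $g^\circ$. On $\mathcal E$, use the pattern given by the realized actions and the first $d$ ties, and take $u=u_0/\|u_0\|$. Then (III.12) and (III.13) give, almost surely on $\mathcal E$,
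$$\Delta_\ell^k\le o(1)+\frac{K^\ell}{\delta}\sum_{t=0}^{\ell-1}\sum_a\pi_t(a)\,\big\|g_a^{(j)}(\Xi_t,Y^{t-1})-g_a^k(A_{t-1},Y^{t-1})\big\|.$$
This inequality does not involve $\Xi_0'$, so no measurable choice of $\Xi_0'$ is needed. Its right-hand side is negligible, by Lemma 3.4 and stationarity.

Fix $\varepsilon>0$. By Markov's inequality, $\liminf_jP_j(\Delta_\ell^k\le\varepsilon)\ge\delta/2$ for all large $k$. This event depends on finitely many observations, so $\nu^\circ(\Delta_\ell^k\le\varepsilon)\ge\delta/2$. Since $\Delta_\ell^k\to\Delta_\ell$ almost surely, $\nu^\circ(\Delta_\ell\le\varepsilon)\ge\delta/2$. Letting $\varepsilon\to0$ contradicts (R2). Hence, for some $\theta_0$, every optimal strategy has almost surely purely atomic $\mu_\omega$.

**(5) Properties (a)–(d).** By Theorem 2.2(3), Assumption 3.1 and compactness, we may decrease $\theta_0$ so that every optimal strategy has $I(P)>0$.

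Let $n_t$ be the number of atoms of $\widehat\Xi_t$. By (III.11), $n_t\le n_{t+1}\le|\mathbb A|n_t$. Moreover, $n_{t+1}=n_t<\infty$ only if every atom uses a single action. If the invariant event $\{n_0<\infty\}$ had positive probability, stationarity would make $n_t$ constant on it. Conditioning on it would give an optimal strategy with $H(A_0|A^{-1},Y^{-1})=0$, and hence $I=0$ by (II.6). This contradiction proves (a).

For (b), list the $N$ heaviest atoms of $\mu_\omega$. Their expected total mass tends to one as $N\to\infty$.

By (b), $H(A_{-k}^{-1}|Y^{-1})\le\log(2N)+\varepsilon k\log|\mathbb A|$ for every $k$, so
$$H(A_{-k}^{-1}|Y^{-1})=o(k). \tag{III.14}$$
On the other hand,
$$H(A_0^{k-1}|Y^{k-1})\ge H(A_0^{k-1},Y_0^{k-1}|A^{-1},Y^{-1})-H(Y_0^{k-1}|Y^{-1})=k\big(h(A,Y)-h(Y)\big).$$
Together with (II.6) and (III.14), this proves (c).

For (d), take any subsequence that has a limit $P$ as in Theorem 2.2(2). Split $A^n$ into blocks of length $k$, and average over the $k$ possible offsets. Concavity of conditional entropy gives, for every $m\ge k$,
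$$\limsup\tfrac1nH(A^n|Y^n)\le\tfrac1kH_P(A_{-k}^{-1}|Y_{-m}^{-1}).$$
Let $m\to\infty$ and then $k\to\infty$, and use (III.14). Every subsequence has such a further subsequence, so (d) follows.

The last statement of the theorem follows from Lemmas 3.5 and 3.7. ∎

In the simplest case we can identify the limiting code. Consider a positive memoryless channel $W$ with inputs $\{0,1\}$, and let $\alpha\in(0,1)$. *Posterior matching* [8], [9] draws a uniform message point $\Theta\in[0,1]$. It sends $A_t=1$ exactly when $\Theta$ exceeds the $(1-\alpha)$-quantile of its posterior given $Y_1^{t-1}$.

**Theorem 3.9** (Selection of posterior matching). Let $\mathbb X=\mathbb A=\{0,1\}$ and $s_0=s_1=s$. Suppose that $W(y|a)=p(y|s,a)$ has distinct rows, and that the optimal one-letter probability $\alpha$ of input $1$ lies in $(0,1)$. With $g^\circ$ as in (III.9), suppose also that
$$g_1^\circ(1)-g_1^\circ(0)>g_0^\circ(1)-g_0^\circ(0), \tag{III.15}$$
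$$R_0(0,1)<R_0(1,1)<R_1(0,1)<R_1(1,1). \tag{III.16}$$
Then the POMDP condenses for all small $\theta>0$. Moreover, for any optimal stationary strategies $P_\theta$ and every $n$, the law of $(A_1^n,Y_1^n)$ converges, as $\theta\downarrow0$, to its law under posterior matching over $W$.

*Proof.* At $\theta=0$ the optimal observation law is i.i.d. $q^*$. As the rows of $W$ are distinct, this forces $P(A_0=1)=\alpha$ and $I(P)>0$, which is Assumption 3.1. Condition (III.15) gives the twist condition, and (III.16) gives (R1). Condensation follows from Lemma 3.7 and Theorem 3.8.

Take $\theta_j\downarrow0$ along which $P_{\theta_j}$ converges. In Lemma 3.4 we have $q^k=q^*$ and $v^k=0$. Since $v^{(j)}$ is Lipschitz and $q^{(j)}\ge c$, the lemma gives, in probability and for each $y$,
$$q^{(j)}(\cdot|Y^{-1})\to q^*,\qquad v^{(j)}(s,Y^{-1}y)-v^{(j)}(s,Y^{-1})\to0.$$
The first limit implies $P_{\theta_j}(A_0=1|Y^{-1})\to\alpha$. The two limits together imply $g_a^{(j)}(\xi,Y^{-1})\to g_a^\circ$, uniformly over beliefs $\xi=(1-\theta_j)s+\theta_j\eta$.

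By (III.8) and (III.15), outside a set of observation pasts of vanishing probability, $G_1-G_0$ is strictly increasing in $\xi(1)$ on these beliefs. Only active actions are used, so $A_0=1$ above a threshold and $A_0=0$ below it. By (III.16), for a fixed observation past, $\Xi_0(1)$ is strictly increasing in the lexicographic order of $(A_{-1},A_{-2},\dots)$. Thus, with probability tending to one, $A_t$ and the word $(A_{t-1},\dots,A_1)$ are coupled monotonically given $Y^{t-1}$.

Posterior matching has the same property, because given the observations all its inputs are nondecreasing functions of $\Theta$. The monotone coupling of two laws on finite ordered sets is unique, and is continuous in these laws. Alternating this fact with Bayes' rule shows, by induction on $t$, that the law of $A_1^t$ given $Y^{t-1}$ approaches in probability its posterior matching counterpart given $Y_1^{t-1}$. The observation law converges to i.i.d. $q^*$, which is also its law under posterior matching. The joint laws therefore converge. ∎

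We close with an example and a counterexample.

**Remark 3.10** (On Theorems 3.8 and 3.9).

**An explicit example.** Take binary alphabets, $s=(\frac12,\frac12)$, $\gamma=0$, and
$$Q(1|x,a)=0.1+0.6a+0.2x,\qquad R_a(x,1)=0.2+0.4a+0.2x.$$
The reference channel is binary symmetric with crossover probability $0.2$, and the two sides of (III.15) are $\pm0.2\log4$. At $\theta=0$, tossing a fair coin at every step is optimal and uses one bit per step. As $\theta\downarrow0$, every optimal stationary strategy uses only $1-H_2(0.2)+o(1)\approx0.278$ bits per step, where $H_2$ is the binary entropy. These strategies converge to Horstein's scheme.

**An exceptional set is necessary.** Let $\gamma=0$ and $Y_t=A_t\oplus N_t$, where the binary noise is emitted by a hidden chain that does not depend on the actions. Independent uniform actions are then optimal for every $\theta$ [14]. Their equivocation rate is $h(N)>0$, so this POMDP does not condense.

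## IV. Conclusion

For the generic fast-forgetting POMDPs of Theorem 3.8, the meta information state of an optimal stationary strategy is a countably infinite mixture of point masses. The entropy rate of the randomization equals the signalling rate, and every asymptotically optimal sequence of strategies has vanishing equivocation per step.

The threshold $\theta_0$ comes from a compactness argument and is not explicit. We have not shown that the twist condition is generic when the $s_a$ span $\mathbb R^{\mathbb X}$. It also remains open whether generic POMDPs condense when $\theta$ is not small.
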